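\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}

\newcommand{\maj}{\mathrm{maj}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\sumpos}{\mathrm{sum\_pos}}
\newcommand{\key}{\mathrm{key}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Skating System Revisited:\\ A Short Proof of Its Axiomatic Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Skating System Single} (SkS) is a refinement of Bucklin voting that Horn, N\"usken, Rothe, and Seeger distilled from the rules of ballroom tournaments. Their axiomatic theorem states that SkS satisfies five standard axioms, including positive responsiveness, and violates eight others. We give a short, self-contained proof of all thirteen claims. We write SkS as the lexicographic maximization of a vector whose entries are all monotone in a candidate's positions. Monotonicity and positive responsiveness then follow from one chain of inequalities, without any case distinction. One election with three voters, together with three small modifications of it, refutes seven axioms, and a two-voter tie refutes the eighth. As a supplement, we give short direct proofs of the results of Horn et al.\ on manipulation and on control by deleting candidates or adding voters, all in the unique-winner model.
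\end{abstract}

\section{Introduction}

In the final of a ballroom tournament, every adjudicator ranks the couples, and the \emph{Skating System} turns these rankings into a result. Horn et al.~\cite{hnrs} formalized the part of it that decides a single dance as a voting system, the \emph{Skating System Single} (SkS). It reads the rankings from the top, one position at a time, until some couple has been named by a majority. Ties are broken by the size of this majority, then by the sum of the positions read so far, and then by reading on.

\begin{example}\label{ex:intro}
Two adjudicators rank five couples in opposite orders, $a\succ b\succ c\succ d\succ e$ and $e\succ d\succ c\succ b\succ a$. Couple $c$ is the first to be named by both and wins. Now a third adjudicator joins, with the ranking $c\succ b\succ a\succ d\succ e$. Although she likes $c$ best, her ballot hands the victory to~$b$, who is now the first to be named twice.
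\end{example}

The central result of Horn et al.\ \cite[Theorem~2]{hnrs} determines which of thirteen axioms SkS satisfies. We reprove it in full as Theorem~\ref{thm:main}, using two observations.

The first concerns monotonicity and positive responsiveness. These are awkward to check from the definition: Raising a candidate can change the stage in which the election is decided, and it can increase the candidate's sum of positions, although small sums are better. The proof in~\cite{hnrs} treats the two axioms separately, distinguishes cases by stage, and needs a lemma on how ties persist. We replace the sum of positions by a truncated Borda score, and we record zeros in every stage in which a candidate has no majority. All recorded numbers are then monotone, so there is no need to track stages or ties.

The second observation is that Example~\ref{ex:intro} already exhibits seven of the eight failures. It suffices to drop a voter, change a vote, or drop a candidate. For comparison, \cite{hnrs} refutes three axioms with a seven-voter example and omits the other five counterexamples for reasons of space.

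The complete proof consists of Lemma~\ref{lem:key} and Section~\ref{sec:axioms}. Sections~\ref{sec:manipulation} and~\ref{sec:control} are not needed for it. They prove the complexity results \cite[Theorems~3--6]{hnrs}, whose proofs are outlined there as adaptations of proofs for Bucklin voting. The only outside facts we use, in those two sections, are that \textsc{Partition} and \textsc{Vertex Cover} are NP-complete~\cite{karp}.

\paragraph{Related Work.}
Comparing competitors by their median rank and then by a sequence of tie-breakers is an old idea. See Mora~\cite{mora} for a systematic account of the ballroom rules, and Bassett and Persky~\cite{bp} and Truchon~\cite{truchon} for figure skating. Bassett and Persky already stress the monotonicity of the median rank. What we add is an encoding of SkS in which each entry is monotone on its own. Many paradoxes of Bucklin voting are well known, see Felsenthal~\cite{felsenthal}, and Brandt et al.~\cite{bms} study smallest instances of voting paradoxes. Manipulation in Bucklin voting was studied by Faliszewski et al.~\cite{frrs} and control by Erd\'elyi et al.~\cite{efrs}. We indicate below which ideas we take from them.

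\section{Preliminaries}

Let $[m]=\{1,\dots,m\}$. An \emph{election} $(C,V)$ consists of a set $C$ of $m$ candidates and a list $V$ of $n\ge1$ votes, each a linear order of~$C$. A \emph{voting system} assigns a set of winners to each election. Let $\pos_v(c)\in[m]$ be the position of candidate $c$ in vote~$v$, where $1$ is best. For a \emph{stage} $i\in[m]$, put
\[
\score^i(c)=|\{v\in V:\pos_v(c)\le i\}|,
\qquad
\sumpos^i(c)=\sum_{v\in V:\ \pos_v(c)\le i}\pos_v(c),
\]
and let $\score^0(c)=0$. We say that $c$ \emph{has a majority in stage~$i$} if $\score^i(c)\ge\maj(V)=\lfloor n/2\rfloor+1$. A majority persists in all later stages, and everyone has one in stage~$m$. Let $i^*$ be the first stage in which some candidate has a majority. The \emph{Bucklin winners} are the candidates who maximize $\score^{i^*}$.

Vectors are compared lexicographically, that is, by the first entry in which they differ.

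\section{Skating System Single}

We restate \cite[Definition~1]{hnrs}.

\begin{definition}[SkS]\label{def:sks}
Start with all candidates. In each stage $i=i^*,\dots,m$, keep only those remaining candidates who maximize $\score^i$, and among these only those who minimize $\sumpos^i$. Positions always refer to the original votes. The candidates who remain at the end are the \emph{SkS winners}.
\end{definition}

One may, of course, stop as soon as a single candidate remains. The first selection leaves exactly the Bucklin winners, so the SkS winners form a nonempty subset of them.\footnote{This gives parts (i) and (ii) of \cite[Theorem~1]{hnrs}. For part (iii), the $k$ cyclic shifts of a ranking of $k$ candidates make all of them win under both systems, by symmetry. For part (iv), take $2q$ votes $a\succ b\succ c$, $q$ votes $c\succ a\succ b$, and $q$ votes $c\succ b\succ a$. The Bucklin winners are $a$ and $b$, in stage~$2$, and their sums of positions $4q$ and $6q$ are arbitrarily far apart.}

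To describe SkS without elimination rounds, consider the truncated Borda score
\begin{equation}\label{eq:borda}
B^i(c)=\sum_{v\in V}\max\{i-\pos_v(c),\,0\}=i\cdot\score^i(c)-\sumpos^i(c).
\end{equation}
The \emph{key} of $c$ is the vector $\key(c)=(K^1(c),\dots,K^m(c))$ of length $2m$ with the blocks
\[
K^i(c)=
\begin{cases}
(\score^i(c),\,B^i(c)) & \text{if $c$ has a majority in stage $i$,}\\
(0,0) & \text{otherwise.}
\end{cases}
\]
For fixed $m$ and $n$, the key is a function of the list of positions $(\pos_v(c))_{v\in V}$ alone, and this function is the same for all candidates.

\begin{lemma}\label{lem:key}
\begin{enumerate}[(i)]
\item The SkS winners are the candidates with the largest key.
\item Improving a position in the list strictly increases the key.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Maximize the key block by block. Before stage $i^*$, all blocks are zero. The candidates of highest score in stage $i^*$ have a majority from then on, so none of their remaining blocks is replaced by zero, and all other candidates fall behind in block~$i^*$. Among candidates of equal $\score^i$, maximizing $B^i$ means minimizing $\sumpos^i$, by~\eqref{eq:borda}. Thus we make exactly the selections of Definition~\ref{def:sks}.

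(ii) None of the nonnegative numbers $\score^i(c)$ and $B^i(c)$ decreases, and no majority is lost. Hence no entry of the key decreases. The last entry is the Borda score $B^m(c)=\sum_{v}(m-\pos_v(c))$, which strictly increases.
\end{proof}

\section{Axiomatic Analysis of SkS}\label{sec:axioms}

We first recall the thirteen axioms (see, e.g., \cite{br,tideman}).

\begin{itemize}[nosep]
\item \emph{Majority criterion:} A candidate ranked first in more than half of the votes wins alone.
\item \emph{Monotonicity:} A winner who is raised in one or more votes, with the order of the other candidates unchanged, still wins. \emph{Positive responsiveness:} This candidate then wins alone.
\item \emph{Nondictatorship:} For $m,n\ge2$, there is no voter whose top candidate always wins alone.
\item \emph{Citizens' sovereignty:} Each candidate wins alone for a suitable choice of the votes.
\item \emph{Condorcet criterion:} A candidate who beats every other one by pairwise majority wins.
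\item \emph{Strong monotonicity:} A winner $c$ still wins if the votes are changed so that, in each vote, every candidate below $c$ stays below~$c$.
\item \emph{Independence of irrelevant alternatives:} If $c$ wins and $d$ does not, then no change that preserves each voter's order of $c$ and $d$ makes $d$ win. One version keeps the candidate set fixed and another lets it vary. We refute both.
\item \emph{Independence of clones:} If a candidate is replaced by clones, ranked consecutively in its place in every vote, then some clone wins exactly if the original did, and the other winners stay the same.
\item \emph{Consistency:} A candidate who wins for two vote lists also wins for their concatenation.
\item \emph{Participation} and \emph{strategy-proofness:} No voter obtains a preferred outcome by abstaining or by voting insincerely, respectively.
\item \emph{Resoluteness:} There is always exactly one winner.
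\end{itemize}

\begin{theorem}[{Horn et al.\ \cite[Theorem~2]{hnrs}}]\label{thm:main}
The majority criterion, monotonicity, positive responsiveness, nondictatorship, and citizens' sovereignty hold for SkS. The Condorcet criterion, strong monotonicity, independence of irrelevant alternatives, independence of clones, consistency, participation, strategy-proofness, and resoluteness fail for SkS.
\end{theorem}

\begin{proof}
\textbf{Monotonicity and positive responsiveness:}
Raise a winner $c$ in at least one vote, and let $\key'$ denote the new keys. No position of any other candidate $d$ improves, so Lemma~\ref{lem:key} gives
\[
\key'(c)>\key(c)\ge\key(d)\ge\key'(d).
\]
Hence $c$ wins alone.

\smallskip\noindent
\textbf{Majority criterion, citizens' sovereignty, and nondictatorship:}
A candidate with a majority of first positions wins alone in stage~$1$. In particular, any candidate wins alone when ranked first by everyone. Since SkS treats all voters alike, if one were a dictator then all would be, which is impossible when two top choices differ.

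\smallskip\noindent
\textbf{The eight failures:}
Table~\ref{tab:elections} shows the election $E$ from Example~\ref{ex:intro} and three modifications of it. The majority threshold is $2$ in all four.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & $E$ & $E_1$: drop $v_3$ & $E_2$: change $v_2$ & $E_3$: drop $a$\\
\midrule
$v_1$ & $a\,b\,c\,d\,e$ & $a\,b\,c\,d\,e$ & $a\,b\,c\,d\,e$ & $b\,c\,d\,e$\\
$v_2$ & $e\,d\,c\,b\,a$ & $e\,d\,c\,b\,a$ & $c\,e\,d\,b\,a$ & $e\,d\,c\,b$\\
$v_3$ & $c\,b\,a\,d\,e$ & --              & $c\,b\,a\,d\,e$ & $c\,b\,d\,e$\\
\midrule
Unique winner & $b$ & $c$ & $c$ & $c$\\
Decided in stage & $2$ & $3$ & $1$ & $3$\\
\bottomrule
\end{tabular}
\caption{The elections in the proof of Theorem~\ref{thm:main}. Votes are listed from best to worst.}
\label{tab:elections}
\end{table}

In $E$, $E_1$, and $E_2$, the stated winner reaches a majority strictly before everyone else. In $E_3$, the first to reach one are $b$ and $c$, in stage~$2$, each with positions $1$ and~$2$. Then $\score^3(c)=3>2=\score^3(b)$ decides. Now we read off the failures.
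\begin{itemize}[nosep]
\item \emph{Condorcet criterion:} In $E$, the opposite votes $v_1$ and $v_2$ cancel, so all pairwise majorities follow~$v_3$. Thus $c$ beats every other candidate, but loses.
\item \emph{Consistency:} Both $(v_1,v_2)$ and $(v_3)$ elect $c$, but $E$ does not.
\item \emph{Participation:} By abstaining from $E$, voter $v_3$ gets her favorite $c$ instead of~$b$.
\item \emph{Strategy-proofness:} In $E$, voter $v_2$ prefers $c$ to $b$, and she gets $c$ by voting as in~$E_2$.
\item \emph{Strong monotonicity:} Each vote has the same candidates below $b$ in $E$ and in $E_2$, but $b$ wins only~$E$.
\item \emph{Independence of irrelevant alternatives:} Each voter orders $b$ and $c$ in $E_2$ and in $E_3$ as she does in~$E$, but the winner changes from $b$ to~$c$.
\item \emph{Independence of clones:} Since $a$ and $b$ are adjacent in every vote, $E$ arises from $E_3$ by cloning the loser~$b$, who then wins.
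\item \emph{Resoluteness:} With two candidates and two opposite votes, both win by symmetry.\qedhere
\end{itemize}
\end{proof}

\section{Complexity of Manipulation in SkS}\label{sec:manipulation}

In a \emph{weighted} election, each vote has a nonnegative integer weight, given in binary, and counts as that many identical votes. The total weight is assumed to be positive. In \emph{constructive coalitional weighted manipulation} (\textsc{CCWM}), we are given the candidates, some weighted votes, the weights of some manipulators, and a candidate~$p$. We ask whether the manipulators can vote so that $p$ wins alone. The destructive variant \textsc{DCWM} asks whether they can vote so that $p$ does not win alone. Keys can be computed in polynomial time, so all problems in this section and the next are in~NP.

\begin{theorem}[{\cite[Theorem~3]{hnrs}}]
SkS-\textsc{CCWM} is NP-complete, already for four candidates.
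\end{theorem}

\begin{proof}
Like Faliszewski et al.~\cite{frrs}, we reduce from \textsc{Partition}: Given positive integers with sum $2T$, do some of them sum to~$T$? Use these integers as the manipulators' weights, and let the other votes be
\[
a\succ d\succ p\succ b \qquad\text{and}\qquad b\succ d\succ p\succ a,
\]
each of weight~$T$. The majority threshold is $2T+1$.

Given a partition, let one half vote $p\succ a\succ b\succ d$ and the other $p\succ b\succ a\succ d$. All scores in stage~$2$ equal $2T$, and only $p$ has score $4T$ in stage~$3$. So $p$ wins alone.

Conversely, suppose that $p$ wins. As $\score^2(p)\le2T$, no candidate can have a majority in stage~$2$. The four scores in that stage sum to $8T$, so each equals $2T$. Hence the manipulators who rank $a$ first or second have total weight~$T$.
\end{proof}

\begin{theorem}[{\cite[Theorem~4]{hnrs}}]
SkS-\textsc{DCWM} is in P, and hence so are its special cases with unit weights or a single manipulator.
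\end{theorem}

\begin{proof}
We use the algorithm of Faliszewski et al.~\cite{frrs}: For each $d\ne p$, let all manipulators rank $d$ first and $p$ last, and test whether $p$ wins alone. By Lemma~\ref{lem:key}, the manipulators succeed exactly if they achieve $\key(d)\ge\key(p)$ for some $d\ne p$, and these votes simultaneously maximize $\key(d)$ and minimize $\key(p)$.
\end{proof}

\section{Complexity of Control in SkS}\label{sec:control}

We are now given an unweighted election $(C,V)$, a distinguished candidate, and a limit~$k$. In \emph{constructive control by deleting candidates} (\textsc{CCDC}), we ask whether deleting at most $k$ other candidates from $C$ and from all votes can make the distinguished candidate win alone. In \emph{constructive control by adding voters} (\textsc{CCAV}), we may instead add at most $k$ votes from a given list~$U$. The destructive variants \textsc{DCDC} and \textsc{DCAV} ask whether the same actions can keep the distinguished candidate from winning alone.

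\begin{theorem}[{\cite[Theorem~5]{hnrs}}]
In the unique-winner model, each of SkS-\textsc{CCDC}, SkS-\textsc{DCDC}, and SkS-\textsc{CCAV} is NP-complete.
\end{theorem}

\begin{proof}
Following the approach of Erd\'elyi et al.~\cite{efrs}, we encode a covering problem and pad the votes with dummy candidates. We use \textsc{Vertex Cover}: Given a graph $G$ with $r\ge1$ edges and an integer~$k$, is there a set of at most $k$ vertices that meets every edge? We may assume that $k$ is at least $2$ and at most the number of vertices. The limit is $k$ in all three reductions, and unspecified parts of votes are arbitrary.

\smallskip\noindent
\textbf{Deleting candidates:}
The candidates are $p$, the vertices of $G$, and the members of two ordered lists $D$ and $W=(w_1,w_2,\dots)$ of $k+2$ new candidates each. The votes are
\begin{center}
\begin{tabular}{ll}
$x\succ y\succ p\succ D\succ\cdots$ & twice for each edge $\{x,y\}$,\\
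$W\succ\cdots$ & $2r-1$ times,\\
$p\succ W\succ\cdots$ & twice.
\end{tabular}
\end{center}
The majority threshold is $2r+1$. Delete a set $X$ of at most $k$ candidates, so that at least two members of each list remain. Let $w$ be the first remaining member of $W$, and let $h$ be the number of edges that $X$ meets. If $p\in X$, then $w$ wins alone in stage~$1$. Otherwise,
\[
\score^1(w)=2r-1,\qquad \score^2(w)=2r+1,\qquad \score^2(p)=2h+2,
\]
and all other scores in stage~$2$ are at most $2r$. Thus $p$ wins alone if $p\notin X$ and $h=r$, and $w$ wins alone in every other case. This reduces \textsc{Vertex Cover} both to \textsc{CCDC} with distinguished candidate $p$ and to \textsc{DCDC} with distinguished candidate~$w_1$.

\smallskip\noindent
\textbf{Adding voters:}
The candidates are $p$, the edges of $G$, and dummies. Each dummy occurs among the first $r+1$ positions of only one vote. The list $V$ has $k-1$ votes, which begin with $r+1$ dummies and end with~$p$. For each vertex $x$, the list $U$ has a vote that begins with the edges not incident to~$x$, continues with dummies up to position~$r$, and has $p$ in position $r+1$.

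Given a vertex cover of size at most $k$, enlarge it to size $k$ and add its votes. The threshold is then~$k$, and $p$ is the only candidate to reach it by stage $r+1$. Conversely, if the vertices of the added votes miss some edge, then this edge precedes $p$ in every vote, and $p$ loses by Lemma~\ref{lem:key}.
\end{proof}

\begin{theorem}[{\cite[Theorem~6]{hnrs}}]
SkS-\textsc{DCAV} is solvable in polynomial time in the unique-winner model.
\end{theorem}

\begin{proof}
Let $p$ be the distinguished candidate. We must decide whether we can achieve $\key(d)\ge\key(p)$ for some $d\ne p$. For $t\in[m]$, let
\[
R^t(c)=\bigl(\score^t(c),B^t(c),\dots,\score^m(c),B^m(c)\bigr).
\]
In an election with threshold $M$, we have $\key(d)\ge\key(p)$ if and only if some $t$ satisfies
\begin{equation}\label{eq:dcav}
\score^{t-1}(p)<M\le\score^t(d)\qquad\text{and}\qquad R^t(d)-R^t(p)\ge0.
\end{equation}
Indeed, \eqref{eq:dcav} gives $\key(d)\ge(0,\dots,0,R^t(d))\ge(0,\dots,0,R^t(p))\ge\key(p)$. Conversely, let $\key(d)\ge\key(p)$, and let $t$ be the first stage in which $d$ has a majority. Then $p$ has none earlier. If $p$ has one in stage~$t$, the two keys are $R^t(d)$ and $R^t(p)$ preceded by zeros. If not, $\score^t(d)>\score^t(p)$. Either way, \eqref{eq:dcav} holds.

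For each $d$ and $t$, we apply standard dynamic programming. Assign to a sublist $U'$ of $U$ the \emph{type} $(|U'|,\score^{t-1}(p),\score^t(d))$ and the \emph{value} $R^t(d)-R^t(p)$, both computed after adding $U'$ to~$V$. There are at most $(|U|+1)^3$ types. Each vote contributes a fixed summand to the type and to the value, and adding a fixed vector preserves the lexicographic order. So we can start from the empty sublist and process the votes of $U$ one at a time, each either added or skipped, keeping only the largest value of each type. The type determines whether $|U'|\le k$ and whether the first condition in~\eqref{eq:dcav} holds. Accept exactly if, for some $d$ and $t$, such a type has a value that is at least~$0$.
\end{proof}

\section{Conclusion and Future Work}

We have derived all thirteen axiomatic claims of Horn et al.\ from one monotone key, one three-voter election with its modifications, and a two-voter tie. The key also yields the algorithms for \textsc{DCWM} and \textsc{DCAV}, while the hardness results follow from direct reductions. A natural next step is to apply it to bribery and to the control types not treated here.

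\end{document}
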